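# Completeness Theorems for Rewriting Logic Programs by Strong Equivalence and Explicit Definitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two answer set programs are essentially equivalent when, on every instance, their answer sets are in one-to-one correspondence. One way to argue this is to rewrite one program into the other using strong equivalence and explicit definitions. We determine the power of this method, allowing arbitrary first-order sentences as intermediate programs. For rule programs with finite answer sets, including disjunction, choice and unrestricted recursion, the method is complete relative to strong equivalence over standard arithmetic. Fourteen definition steps always suffice. If each strong equivalence must have a first-order proof, the method establishes a first-order definable correspondence exactly when its correctness is provable in predicative second-order logic. This holds for nondisjunctive programs and, given an order with a least-element axiom, for all programs. For propositional programs the method is complete outright. Positive definitions, such as those used in projection, are not enough: with purely logical strong equivalences they cannot relate two standard encodings of transitive closure.

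## 1 Introduction

In answer set programming (ASP), a search problem is described by a logic program whose answer sets represent the solutions. Encodings are revised repeatedly, by hand and by tools, and a revision often changes both the auxiliary predicates and the recursive structure.

Lierler (2019) calls two encodings *essentially equivalent* if their answer sets are in one-to-one correspondence on every instance. She proposes to argue this by a chain of rewritings. The basic tools are strong equivalence (Lifschitz et al. 2001, 2007) and explicit definitions (Ferraris 2005). She supplements them with theorems that depend on program structure, such as shifting, and envisages a general framework built on a portfolio of safe rewritings. This raises a question: *which essential equivalences can be argued in this way, and how large must the portfolio be?*

One might expect a narrow answer. Strong equivalence is a first-order notion and explicit definitions are not recursive, whereas comparing recursive programs normally requires induction.

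Earlier work supplies sound transformations for ground programs (Brass and Dix 1997) and for programs with variables (Eiter et al. 2006; Harrison and Lierler 2016). The closest characterization is that of *synonymous* theories by Pearce and Valverde (2012). These have a common definitional extension in the logic of here-and-there. Synonymy preserves the number of here-and-there models, so it does not relate even $p\leftarrow \mathit{not}\ q$ and the fact $p$. The system ANTHEM compares the external behavior of programs through completion, which requires (local) tightness and the absence of private recursion (Fandinno et al. 2023, 2025). We know of no earlier completeness theorem for the rewriting method.

We show that the two basic tools already suffice, in the following senses.

- **Relative completeness.** Two rule programs with finite answer sets are essentially equivalent if and only if the two rewritings connect them, where strong equivalence is taken over standard arithmetic (Theorem 5). There is no restriction on recursion or disjunction.
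- **Exact deductive strength.** If each strong equivalence must have a first-order proof, then a definable correspondence is derivable if and only if it is provably correct in predicative second-order logic. This needs nondisjunctive programs or a least-element axiom (Theorem 3). For programs with provably finite answer sets, the method over Peano arithmetic proves exactly the essential equivalences provable in $\mathrm{ACA}_0$ (Theorem 6).
- **Propositional completeness.** For propositional programs the method is complete. Nondisjunctive programs with the same answer sets have derivations of polynomial size (Theorem 2).

All three rest on Theorem 1, which characterizes derivability for arbitrary first-order programs. It plays the role that Tietze's (1908) theorem plays for presentations of groups. Theorem 5 is a relative completeness theorem in the sense of Cook (1978).

The intermediate programs in a derivation are first-order sentences, as in Lierler's Lemma on Explicit Definitions, and need not be acceptable to a grounder. Theorem 7 shows that, with purely logical steps, definitions more general than ordinary rule bodies are unavoidable.

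**Paper Outline.** Section 2 introduces a running example, defines derivations and characterizes them. Section 3 treats propositional programs. Section 4 treats programs with variables and examines the hypotheses. The Appendix contains the proofs.

## 2 Derivations

### 2.1 Running Example and Claims

Let $\mathit{edge}$ be an input predicate. Programs *Linear* and *Double* both contain the rule $t(X,Y)\leftarrow \mathit{edge}(X,Y)$. Their second rules are, respectively,

$$t(X,Z)\leftarrow t(X,Y),\ \mathit{edge}(Y,Z)\qquad\text{and}\qquad t(X,Z)\leftarrow t(X,Y),\ t(Y,Z).$$

Both compute transitive closure, and neither is tight. They are not strongly equivalent, as the facts $t(1,2)$ and $t(2,3)$ show. We establish two claims about them.

1. Explicit definitions and purely logical strong equivalences transform one into the other, although no step appeals to induction.
2. This is impossible if all definitions are positive.

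### 2.2 Preliminaries: Programs, Operator SM, Frames

Fix a finite signature $\sigma$ of function constants and input predicates. A *structure* interprets $\sigma$ and represents an instance. A *program* is a pair $\Pi=(F,\mathbf p)$, where $\mathbf p$ is a tuple of *intensional* predicates outside $\sigma$ and $F$ is a first-order sentence over $\sigma\cup\mathbf p$. Predicates of arity 0 are allowed. The primitive connectives are $\bot,\wedge,\vee,\to$, and $\neg F$ stands for $F\to\bot$.

An occurrence is *positive* or *negative* according as it lies in the antecedents of an even or odd number of implications. It is *negated* if it lies in a subformula $\neg G$. A formula is *positive* if all its nonnegated occurrences of intensional predicates are positive.

We use two classes of programs. In both, the $A$'s are intensional atoms.

- A *nondisjunctive program* is a conjunction of universal closures of formulas $B\to A$ or $B\to\bot$, with $B$ positive.
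- A *rule program* is a conjunction of universal closures of formulas $B\to A_1\vee\dots\vee A_l$ ($l\ge0$). Here $B$ is built by $\wedge,\vee,\exists$ from atomic formulas and formulas $\neg G$.

Rule programs cover the language RASPL-1 (Lee et al. 2008) used by Lierler, with its choice rules and counting aggregates, when heads are intensional. The *dependency graph* has an edge from each head predicate of a rule to each intensional predicate occurring nonnegated in its body. A program is *tight* if this graph is acyclic.

**Review: Operator SM.** Following Ferraris et al. (2011), $F^*(\mathbf u)$ replaces $p_i(\mathbf t)$ by $u_i(\mathbf t)$, keeps other atomic formulas, commutes with $\wedge,\vee,\forall,\exists$, and satisfies
$$(F\to G)^*=(F^*\to G^*)\wedge(F\to G).$$

In a fixed structure, let $H\le T$ be tuples of relations, compared by componentwise inclusion. We write $(H,T)\models F$ if $F^*$ holds for $\mathbf u=H$ and $\mathbf p=T$. We write $T\models F$ for classical satisfaction. The following facts are proved by induction on $F$.

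- **(P1)** $(T,T)\models F$ iff $T\models F$. If $(H,T)\models F$ then $T\models F$. Finally, $(H,T)\models\neg F$ iff $T\not\models F$.
- **(P2)** If all nonnegated occurrences of $q$ in $F$ are negative, then $(H,T)\models F$ is preserved when the $q$-component of $H$ shrinks. If they are all positive, it is preserved when that component grows within $T$.

Call $T$ a *model* of $\Pi$ if $T\models F$. A *refuter* of $T$ is an $H<T$ with $(H,T)\models F$. A tuple $U$ is an *objection* to $T$ if $T$ is not a model or $U$ is a refuter of $T$. This is a first-order condition, written $\mathrm{Obj}_\Pi(T,U)$. The sentence $\mathrm{SM}_{\mathbf p}[F]$ says that there is no objection. In that case $T$ is a *stable model*, or *answer set*.

**Frames.** A *frame* is a structure together with a set of relations closed under first-order definability with parameters. In a frame, all relations under discussion, including objections, are taken from that set. We identify a structure with its *full* frame, which contains all relations. Other frames are needed only for the results on provability. Throughout, $\mathcal K$ is a class of frames.

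An *operator* is a map on tuples of relations defined by first-order formulas over $\sigma$ without element parameters. Operators are closed under composition and under definition by first-order cases.

**Essential equivalence.** Fix a tuple $\mathbf o$ of *output* predicates, intensional in both $\Pi$ and $\Pi'$. The programs are *essentially equivalent* over a class of structures if, in each of them, some bijection between their stable models preserves $\mathbf o$. Empty $\mathbf o$ gives Lierler's notion.

### 2.3 Rewritings

A **strong equivalence step** over $\mathcal K$ replaces $(F,\mathbf p)$ by $(F',\mathbf p)$, provided that the same pairs $(H,T)$ satisfy $F$ and $F'$ in every frame of $\mathcal K$. This is the here-and-there criterion for strong equivalence, with input predicates treated classically. The step is *logical* if it is valid in all structures.

A **definition step** passes, in either direction, between

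$$(F[\mathbf G/\mathbf q],\ \mathbf p)\qquad\text{and}\qquad\Big(F\wedge\bigwedge_i\forall\mathbf x\,(G_i(\mathbf x)\to q_i(\mathbf x)),\ \ \mathbf{pq}\Big).\tag{1}$$

Here the $G_i$ are formulas over $\sigma\cup\mathbf p$, the predicates $\mathbf q$ are new, and every occurrence of a $q_i$ in $F$ is negative or negated. The formula $F[\mathbf G/\mathbf q]$ replaces each $q_i(\mathbf t)$ by $G_i(\mathbf t)$.

This is the Lemma on Explicit Definitions with a side condition made explicit. The condition holds when $\mathbf q$ is used only in rule bodies, as in projection. It cannot be omitted: $p\wedge(p\to q)$ and $q\wedge(p\to q)$ have different answer sets.

**Proposition 1.** *In every frame, $T\mapsto(T,\mathbf G(T))$ is a bijection between the stable models of the programs in (1). Here $\mathbf G(T)$ is the tuple of relations defined by $\mathbf G$ in $T$.*

A *derivation* over $\mathcal K$ is a finite sequence of steps of these two kinds. Composing the expansions and restrictions along it gives an operator in each direction. These *induced* operators are mutually inverse on stable models. The derivation *preserves outputs* if the induced bijection does. Output predicates may be eliminated and reintroduced along the way.

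### 2.4 Certificates

A *correspondence* between $\Pi=(F,\mathbf p)$ and $\Pi'=(F',\mathbf p')$ is a pair of operators $(f,g)$, where $f$ maps values of $\mathbf p$ to values of $\mathbf p'$ and $g$ goes back. It is *correct* in a frame if $f$ and $g$ restrict to mutually inverse bijections between the stable models. A derivation over $\mathcal K$ *realizes* $(f,g)$ if its induced operators agree with $f$ and $g$ on stable models throughout $\mathcal K$.

A *certificate* for $(f,g)$ over $\mathcal K$ is a pair of operators $a,b$ such that the following hold in every frame of $\mathcal K$, for all $T,T',U,U'$:

$$\mathrm{Obj}_{\Pi'}(f(T),U')\ \vee\ g(f(T))\ne T\quad\Longrightarrow\quad\mathrm{Obj}_\Pi(T,b(T,U')),\tag{C1}$$

$$\mathrm{Obj}_{\Pi}(g(T'),U)\ \vee\ f(g(T'))\ne T'\quad\Longrightarrow\quad\mathrm{Obj}_{\Pi'}(T',a(T',U)).\tag{C2}$$

Thus a certificate translates objections between the programs. The translations need not be injective, monotone, or inverse to each other.

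**Theorem 1.** *Let $\Pi,\Pi'$ be arbitrary programs.*

*(a) The correspondence induced by a derivation over $\mathcal K$ has a certificate over $\mathcal K$.*

*(b) A correspondence with a certificate over $\mathcal K$ is realized by a derivation over $\mathcal K$ with fourteen definition steps. All but at most two of its strong equivalence steps are logical. It is computable in polynomial time from $\Pi,\Pi',f,g,a,b$.*

We can now prove Claim 1. Let $\Pi$ be *Linear*, let $\Pi'$ be *Double*, and let $f,g$ be the identity. For these programs, the refuters of a model are the strictly smaller models. Every model of *Double* is a model of *Linear*. Conversely, if $X$ is a model of *Linear*, then the familiar residuation

$$\rho(X)=\{(y,z)\in X:\ \forall x\,(X(x,y)\to X(x,z))\}$$

contains $\mathit{edge}$ and is transitive. So it is a model of *Double* inside $X$. Put $a(T,U)=\rho(U)$. Put $b(T,U')=U'$ if $T$ is a model of *Double*, and $b(T,U')=\rho(T)$ otherwise. This is a certificate over all structures, and Theorem 1 supplies the derivation.

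The shifting theorem of Lierler (2019) also becomes a derived rule. To *shift* a rule, partition its head atoms into blocks, keeping together atoms whose predicates lie in one strongly connected component of the dependency graph. Then write one rule per block, moving the other head atoms into the body under negation.

**Proposition 2.** *If $\Pi'$ results from a rule program $\Pi$ by shifting some rules, then a derivation with logical strong equivalence steps realizes the identity correspondence.*

A *checker* for $\Pi$ over $\mathcal K$ is an operator $k$ such that, throughout $\mathcal K$, $k(T)$ is an objection to $T$ whenever $T$ is not stable.

**Corollary 1.** *If both programs have checkers over $\mathcal K$, then every correspondence correct throughout $\mathcal K$ is realized as in Theorem 1(b).*

Indeed, correctness and the premise of (C1) imply that $T$ is not stable, so $b(T,U')=k(T)$ works. The case of (C2) is symmetric.

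## 3 Propositional Programs

In this section all formulas are propositional and $\mathcal K$ consists of all assignments to the input atoms.

**Theorem 2.**

*(a) Two propositional programs are essentially equivalent iff an output-preserving derivation connects them.*

*(b) Let $\Pi,\Pi'$ be nondisjunctive. Suppose that Boolean circuits of size $n$, reading the input and an answer set, compute a bijection between their answer sets and its inverse. Then a derivation of size polynomial in $n+|\Pi|+|\Pi'|$ induces that bijection. Conversely, a derivation of size $n$ yields such circuits of size $O(n)$.*

*(c) If all pairs of disjunctive programs with the same answer sets have derivations of polynomial size, then $\Sigma_2^p=\Pi_2^p$.*

For nondisjunctive programs, the shortest derivation is therefore determined, up to a polynomial, by the sizes of the programs and the cost of translating their answer sets.

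## 4 Programs with Variables

### 4.1 The Deductive Strength of Rewriting

*Predicative second-order logic* has comprehension axioms for formulas without predicate quantifiers; element and predicate parameters are allowed. We write $\vdash$ for provability in it. By Henkin's (1950) completeness argument, $\Gamma\vdash\theta$ iff $\theta$ holds throughout the class $\mathrm{Mod}(\Gamma)$ of frames satisfying $\Gamma$. In this logic one may apply the minimality of an answer set to any first-order definable relation. This is how proofs by rule induction usually proceed.

Let $\Gamma$ be a set of sentences $\forall\mathbf v\,\varphi$, where $\mathbf v$ is a possibly empty tuple of predicate variables and $\varphi$ is first-order. Its *instances* substitute first-order formulas for $\mathbf v$ and take the universal closure. A first-order interpretation satisfies all instances iff the frame of its definable relations satisfies $\Gamma$. Hence a strong equivalence step is valid over $\mathrm{Mod}(\Gamma)$ iff
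$$\mathbf u\le\mathbf p\to(F^*\leftrightarrow F'^*)$$
has a first-order proof from instances of $\Gamma$. For empty $\Gamma$, these are the logical steps.

Call $\Gamma$ *ordered* if it says that $<$ is a linear order and contains the *least-element axiom*: every nonempty set has a least element. Note that the correctness of a correspondence is a single second-order sentence.

**Theorem 3.** *Suppose that both programs are nondisjunctive or that $\Gamma$ is ordered. A correspondence is realized by a derivation over $\mathrm{Mod}(\Gamma)$ iff its correctness is provable from $\Gamma$ in predicative second-order logic.*

For tight programs one can replace provability by truth and need not supply the correspondence.

**Theorem 4.** *Let $\Gamma$ be a first-order theory and let $\Pi,\Pi'$ be tight and nondisjunctive. Suppose that in every model of $\Gamma$, finite or infinite, the programs have the same outputs, and each has at most one stable model with a given output. Then an output-preserving derivation connects them, and its strong equivalence steps are first-order consequences of $\Gamma$.*

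### 4.2 Programs with Arithmetic

Let $\sigma$ contain $0,1,+,\cdot,<$. A structure is *arithmetical* if its universe is $\mathbb N$ and these symbols have their usual meaning. The other symbols are unrestricted. Any countably infinite universe of ground terms can therefore be treated in this way after numbering it.

**Theorem 5 (Relative Completeness).** *Let $\Pi,\Pi'$ be rule programs and let $\mathcal K$ be a class of arithmetical structures.*

*(a) Every correspondence correct throughout $\mathcal K$ is realized by a derivation over $\mathcal K$.*

*(b) Suppose that all answer sets of both programs are finite throughout $\mathcal K$. Then the programs are essentially equivalent over $\mathcal K$ iff an output-preserving derivation over $\mathcal K$ connects them. The derivation can be taken to have fourteen definition steps and to be computed from $\Pi,\Pi',\mathbf o$ alone.*

Part (b) assumes nothing about how the bijections are defined or how they vary with the instance.

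No effective calculus can have this completeness property. Indeed, for polynomials $P,Q$, the constraint $\forall\mathbf x\,(P(\mathbf x)=Q(\mathbf x)\to\bot)$ is essentially equivalent to the empty program iff the equation has no solution. The next theorem describes what remains when truth is replaced by proof.

Let $\Gamma$ consist of the basic axioms $\mathrm{PA}^-$ of arithmetic, the least-element axiom, and any first-order assumptions about the input. Its instances give Peano arithmetic, with induction for the additional symbols. Predicative provability from $\Gamma$ is provability in $\mathrm{ACA}_0$ (Simpson 2009) under the same assumptions.

Let $\mathrm{EE}$ be the following sentence: for every number $n$ and finite output $O$, program $\Pi$ has at least $n$ finite stable models with output $O$ iff $\Pi'$ does. Finite relations and lists are coded by numbers.

**Theorem 6.** *Let $\Pi,\Pi'$ be arbitrary programs such that $\Gamma\vdash$ "all their stable models are finite". Then $\Gamma\vdash\mathrm{EE}$ iff an output-preserving derivation over $\mathrm{Mod}(\Gamma)$ connects them.*

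### 4.3 Limits of the Method

The following theorem is Claim 2. The bodies of rule programs are positive, so it applies to every use of projection. It is akin to Zhu's (1994) bound on the speedup obtainable by folding and unfolding functional programs.

**Theorem 7.** *No derivation with logical strong equivalence steps connects Linear and Double if all formulas $G_i$ in its definition steps are positive.*

**Proposition 3.** *Theorem 3 fails for disjunctive programs with empty $\Gamma$. Theorem 5(b) fails without the finiteness assumption.*

## 5 Conclusions

Strong equivalence and explicit definitions derive exactly those correspondences that, up to their values on unstable interpretations, admit definable translations of objections. For propositional programs, and for rule programs with finite answer sets over standard arithmetic, this covers every essential equivalence. In these settings further rewritings can make an argument shorter or more readable, but they cannot establish anything new.

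Our derivations transform whole encodings. We have not treated completeness for derivations that must keep specified intensional predicates available to an unknown surrounding program.

## Appendix A. Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 1 and Theorem 1(a).** A certificate implies correctness. If $T$ is stable, the premise of (C1) fails for every $U'$, so $f(T)$ is stable and $g(f(T))=T$. The other direction uses (C2). It therefore suffices to give certificates for single steps and to compose them.

For a strong equivalence step, objections are left unchanged.

For a definition step, let $\Pi,\Pi'$ be the programs in (1). Then $f(T)=(T,\mathbf G(T))$ and $g(T,Q)=T$. Write $\mathbf G(H,T)$ for the relations defined by $\mathbf G^*$. For $H\le T$, induction on $F$ gives

$$\big((H,\mathbf G(H,T)),\,(T,\mathbf G(T))\big)\models F\quad\text{iff}\quad(H,T)\models F[\mathbf G/\mathbf q].\tag{2}$$

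A pair $((H,Q'),(T,Q))$ satisfies the defining implications iff $\mathbf G(H,T)\le Q'$ and $\mathbf G(T)\le Q$. In particular, $T$ is a model of $\Pi$ iff $f(T)$ is a model of $\Pi'$.

For (C1), put $b(T,(H,Q'))=H$. We may assume that $T$ is a model, so that $(H,Q')$ refutes $f(T)$. Since $\mathbf G(H,T)\le Q'\le\mathbf G(T)$, we have $H\ne T$. By (P2) we can lower $Q'$ to $\mathbf G(H,T)$. Then (2) shows that $H$ refutes $T$.

For (C2), we may assume that $(T,Q)$ is a model. If $Q\ne\mathbf G(T)$, then $(T,\mathbf G(T))$ refutes it by (P2). Otherwise $U$ refutes $T$, and $(U,\mathbf G(U,T))$ refutes $(T,Q)$ by (2). These two cases define $a$.

The notion of a certificate is symmetric, so reversed steps are covered. Finally, let $(f_1,g_1)$ and $(f_2,g_2)$ be consecutive correspondences with certificates. For $(f_2f_1,\,g_1g_2)$ put
$$b(T,U'')=b_1\big(T,\,b_2(f_1(T),U'')\big).$$
Suppose that the premise of (C1) holds for the composite. Then either it holds for the second correspondence at $f_1(T)$, or $g_1(f_1(T))\ne T$. In both cases it holds for the first correspondence with $U'=b_2(f_1(T),U'')$. This proves (C1), and (C2) is symmetric. ∎

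The proof of Theorem 1(b) needs four lemmas. The first adapts Friedman's (1978) translation to express classical statements about $H$ and $T$ inside a program.

Let $S$ be a sentence and $\varphi(\mathbf p,\mathbf u)$ a formula. Form $\varphi^S$ by simultaneously replacing

- $p_i(\mathbf t)$ by $\neg\neg p_i(\mathbf t)\vee S$,
- $u_i(\mathbf t)$ by $p_i(\mathbf t)\vee S$, and
- every other atomic formula $\alpha$, including $\bot$, by $\alpha\vee S$.

**Lemma 1.** *If $H\le T$ and $T\models S$, then $(H,T)\models\varphi^S$ iff $(H,T)\models S$ or $\varphi(T,H)$ holds.*

*Proof.* By induction, $T\models\psi^S$ for every $\psi$. So translated implications are evaluated at $(H,T)$ by the classical truth table, as are the other connectives and the quantifiers. If $(H,T)\models S$, all translated atoms are true, and hence so is $\varphi^S$. Otherwise each translated atom has the value of the original atom at $\mathbf p=T$, $\mathbf u=H$. ∎

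The second lemma is a form of the common definitional extension of Pearce and Valverde (2012).

**Lemma 2.** *Let $(F,\mathbf p)$ and $(F',\mathbf p')$ have disjoint intensional predicates. Suppose that operators $c,c',d,d'$ satisfy the following throughout $\mathcal K$:*

- *$c$ and $c'$ are mutually inverse bijections between the models of the two programs;*
- *for each model $T$, the maps $d(T,\cdot)$ and $d'(c(T),\cdot)$ are mutually inverse bijections between the refuters of $T$ and those of $c(T)$.*

*Then a derivation with two definition steps realizes $(c,c')$. At most one of its strong equivalence steps is not logical. All are logical if the hypotheses hold in all structures.*

*Proof.* Let $\tau=\bigwedge_i\forall\mathbf x\,(p_i(\mathbf x)\vee\neg p_i(\mathbf x))$. Then $(H,T)\models\tau$ iff $H=T$. Put $G_i=\neg\neg c_i\wedge d_i^{\,\tau}$, where $c_i,d_i$ are the formulas defining $c,d$. By Lemma 1, $\mathbf G(T)=c(T)$, and $\mathbf G(H,T)=d(T,H)$ whenever $H$ refutes $T$.

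A logical step adds the conjuncts $\forall\mathbf x\,(G_i\to G_i)$ to $F$. A definition step names their antecedents $p_i'$, producing
$$F\wedge\bigwedge_i\forall\mathbf x\,(p_i'(\mathbf x)\to G_i)\wedge\bigwedge_i\forall\mathbf x\,(G_i\to p_i'(\mathbf x)).$$

A pair $((H,H'),(T,T'))$ satisfies this sentence exactly when $T$ is a model of $F$, $T'=c(T)$, and one of the following holds:

- $H=T$ and $H'=T'$;
- $H$ refutes $T$ and $H'=d(T,H)$.

Perform the symmetric construction on $F'$. By hypothesis, the result is satisfied by the same pairs. One strong equivalence step joins the two constructions. ∎

Next we use a normal form based on the saturation technique of Eiter and Gottlob (1995). For a first-order sentence $\beta(\mathbf r,\mathbf w)$, let $N(\beta)$ be the program

$$\bigwedge_i\forall\mathbf x\,(r_i(\mathbf x)\vee\neg r_i(\mathbf x))\ \wedge\ \neg\neg s\ \wedge\ \bigwedge_j\forall\mathbf x\,(s\to w_j(\mathbf x))\ \wedge\ \beta^s$$

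with intensional predicates $\mathbf r,\mathbf w,s$. Here $\beta^s$ is the translation above, with $\mathbf r$ read in $T$ and $\mathbf w$ read in $H$.

The models of $N(\beta)$ are the tuples $(R,\mathbf 1,\mathit{true})$, where $R$ is arbitrary and $\mathbf 1$ consists of full relations. By Lemma 1, the refuters of such a model are exactly the tuples
$$(R,W,\mathit{false})\quad\text{with}\quad\beta(R,W).\tag{3}$$
Consequently, replacing $\beta$ by a logically equivalent sentence is a logical step.

**Lemma 3.** *If every occurrence of $\mathbf v$ in $\chi(\mathbf r,\mathbf{wv})$ is negative, then one definition step and logical steps connect $N(\chi[\bot/\mathbf v])$ with $N(\chi)$. They preserve $R$.*

*Proof.* Let $F$ be $N(\chi)$ without the conjuncts $\forall\mathbf x\,(s\to v_j(\mathbf x))$. The predicates $\mathbf v$ occur only negatively in $F$. So a definition step, with every $G_j$ equal to $s$, connects $N(\chi)$ with $F[s/\mathbf v]$. The latter differs from $N(\chi[\bot/\mathbf v])$ only in having $s\vee s$ in place of $\bot\vee s$. ∎

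The next lemma is the central step. It turns arbitrary translations between refuters into the bijections that Lemma 2 requires.

**Lemma 4.** *Let $\beta(\mathbf r,\mathbf w)$ and $\beta'(\mathbf r,\mathbf w')$ have nonempty tuples $\mathbf w,\mathbf w'$. Suppose that operators $a,b$ satisfy, throughout $\mathcal K$,*
$$\beta(R,W)\Rightarrow\beta'(R,a(R,W)),\qquad\beta'(R,W')\Rightarrow\beta(R,b(R,W')).$$
*Then a derivation over $\mathcal K$ connects $N(\beta)$ with $N(\beta')$ and preserves $R$. It has eight definition steps and at most two strong equivalence steps that are not logical.*

*Proof.* With a new atom $e$, let $\delta(\mathbf r,\mathbf{ww}'e)$ be the disjoint union
$$(\neg e\wedge\beta\wedge\mathbf w'=\emptyset)\ \vee\ (e\wedge\beta'\wedge\mathbf w=\emptyset).$$
We connect $N(\beta)$ with $N(\delta)$ by four definition steps.

Take new tuples $\mathbf v^+,\mathbf v^-$ with the arities of $\mathbf w'$. They represent a partial assignment to $\mathbf w'$. Put
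$$\mathit{Dis}=\bigwedge_i\forall\mathbf x\,\neg(v_i^+(\mathbf x)\wedge v_i^-(\mathbf x)),\qquad\mathit{Tot}=\bigwedge_i\forall\mathbf x\,(v_i^+(\mathbf x)\vee v_i^-(\mathbf x)).$$

Write the sentence $\beta'(\mathbf r,\mathbf w')\wedge\mathbf w=b(\mathbf r,\mathbf w')$ in primitive connectives. Replace each positive occurrence of $w_i'(\mathbf t)$ by $\neg v_i^-(\mathbf t)$ and each negative occurrence by $v_i^+(\mathbf t)$. Call the result $\theta$. Under $\mathit{Dis}\wedge\mathit{Tot}$, it expresses the original sentence at $\mathbf w'=\mathbf v^+$. Define

$$\chi_1=\beta\wedge\mathit{Dis}\wedge(\mathit{Tot}\to\theta),$$
$$\chi_2=\delta\wedge\mathit{Dis}\wedge\neg\mathit{Tot}\wedge\Big(e\to\bigwedge_i\forall\mathbf x\,(\neg v_i^+(\mathbf x)\wedge\neg v_i^-(\mathbf x))\Big).$$

Every occurrence of $\mathbf v^\pm$ in these sentences is negative. When $\mathbf v^\pm$ are empty, $\mathit{Dis}$ is true and $\mathit{Tot}$ is false, so $\chi_1$ and $\chi_2$ reduce to $\beta$ and $\delta$. Lemma 3 therefore connects $N(\beta)$ with $N(\chi_1)$, and $N(\delta)$ with $N(\chi_2)$.

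For fixed $R$, the following table lists all solutions of $\chi_1$ and $\chi_2$. A bar denotes complement.

| Condition | Solution of $\chi_1$ | Solution of $\chi_2$ |
|---|---|---|
| $\beta(R,W)$, and $V^\pm$ satisfy $\mathit{Dis}\wedge\neg\mathit{Tot}$ | $(W,V^+,V^-)$ | $(W,\emptyset,\mathit{false},V^+,V^-)$ |
| $\beta'(R,W')$ | $(b(R,W'),W',\overline{W'})$ | $(\emptyset,W',\mathit{true},\emptyset,\emptyset)$ |

The hypothesis on $b$ ensures that the tuple in the second row satisfies the conjunct $\beta$ of $\chi_1$. The table defines a bijection, and both of its directions are operators. Write $N(\chi_2)$ and $N(\delta)$ with fresh copies of all intensional predicates. By (3), Lemma 2 connects $N(\chi_1)$ with $N(\chi_2)$ and preserves $R$.

The symmetric construction, using $a$ and exchanging $e$ with $\neg e$, connects $N(\beta')$ with the same copy of $N(\delta)$. ∎

**Proof of Theorem 1(b).** Take a new atom $e$ and new predicates $\mathbf z$ with the arities of $\mathbf p'$. Let $\Pi_1$ be
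$$\big((F\wedge\neg e)\vee(\neg F\wedge\neg\neg e)\big)\wedge(\bot\to e)\wedge\bigwedge_i\forall\mathbf x\,(\bot\to z_i(\mathbf x)).$$
It arises from $\Pi$ by a logical step and a definition step in which all defining formulas are $\bot$.

Let $[T\not\models F]$ denote the truth value of that statement. The models of $\Pi_1$ are the tuples $(T,Z,[T\not\models F])$, with $T$ and $Z$ arbitrary. Thus
$$c(T,T')=(T,\ T'\mathbin{\triangle}f(T),\ [T\not\models F]),$$
where $\triangle$ is symmetric difference, is a bijection from all pairs $R=(T,T')$ onto these models. Its inverse is also an operator.

Let $\beta(R,W)$ say that $W$ refutes $c(R)$ in $\Pi_1$. By (3) and Lemma 2, two definition steps and logical steps connect $\Pi_1$ with a fresh copy of $N(\beta)$. Construct $\Pi_1'$ and $\beta'(R,W')$ symmetrically from $\Pi'$ and $g$.

It remains to verify the hypothesis of Lemma 4. Put
$$\gamma(R,U)=\mathrm{Obj}_\Pi(T,U)\vee T'\ne f(T),\qquad\gamma'(R,U')=\mathrm{Obj}_{\Pi'}(T',U')\vee T\ne g(T').$$
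There are two cases.

- If $T\models F$ and $T'=f(T)$, the solutions of $\beta$ are exactly the tuples $(U,\emptyset,\mathit{false})$ with $\gamma(R,U)$.
- Otherwise every $U$ satisfies $\gamma$, and $(T,\emptyset,\mathit{false})$ satisfies $\beta$.

So operators translate solutions of $\beta$ into solutions of $\gamma$ and back. The same holds for $\beta'$ and $\gamma'$.

Moreover, $\gamma'(R,U')$ implies $\gamma(R,b(T,U'))$. This is trivial if $T'\ne f(T)$, and otherwise it is (C1). Likewise (C2) translates solutions of $\gamma$ into solutions of $\gamma'$. Composing these translations gives the hypothesis of Lemma 4.

The resulting derivation has $3+8+3=14$ definition steps. It takes a stable model $T$ to $c(T,f(T))$, then to the model with $R=(T,f(T))$, and finally to $f(T)$. Since $(f,g)$ is correct, the inverse map is $g$. The construction uses a fixed number of substitutions and translations, each computable in polynomial time. ∎

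**Proof of Proposition 2.** The programs have the same models, and every refuter in $\Pi$ is a refuter in $\Pi'$.

Conversely, let $H$ refute $T$ in $\Pi'$. Order the strongly connected components so that each follows those on which it depends. Let $C$ be the first component on which $H$ and $T$ differ. Let $V$ agree with $H$ on $C$ and with $T$ elsewhere. The map $(T,H)\mapsto V$ is an operator, and $V<T$.

Consider a rule instance of $\Pi$ whose body holds at $(V,T)$. Some head atom is true in $T$. If such an atom has its predicate outside $C$, it is true in $V$. Otherwise all head atoms true in $T$ have predicates in $C$, and so lie in one block. (An unshifted rule has a single block.) The tuples $V$ and $H$ agree on all predicates occurring nonnegated in the body. Hence the rule for that block applies at $(H,T)$. It gives a head atom true in $H$, hence in $T$, and hence in $V$.

Thus $V$ refutes $T$ in $\Pi$, and Theorem 1 applies. ∎

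### A.2 Proofs for Section 3

**Proof of Theorem 2.** (a) Every Boolean function is defined by a formula. So both programs have checkers, and any family of bijections indexed by the inputs is given by a correspondence. Apply Corollary 1. The converse follows from Proposition 1.

(b) By Lemma 2, we may rename atoms so that $\mathbf p$ and $\mathbf p'$ are disjoint. For a model $T$ of a nondisjunctive program, the least $H$ with $(H,T)\models F$ is found by iterating the rules. Hence $\Pi$ and $\Pi'$ have checkers computed by circuits $L,L'$ of polynomial size.

Take one new atom for each gate of $L$, $L'$ and the circuits for the bijection $f$ and its inverse $g$. As in Lemma 2, a logical step and a definition step add any equivalence $q\leftrightarrow\neg\neg G$ with $q$ new. Extend $\Pi$ by such equivalences. First define the gates of $f$, then define $\mathbf p'$ as its outputs, and then define the remaining gates. Extend $\Pi'$ symmetrically, starting with $g$.

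The extensions have the same atoms and the same stable models. In each, the added atoms have equal values in $H$ and $T$. So the first extension has a checker of linear size, which replaces $\mathbf p$ by the output gates of $L$ and keeps everything else. The second has one likewise. Apply Corollary 1 to the identity correspondence.

Conversely, the defining formulas of a derivation, read as gates, compute the induced operators.

(c) By the hypothesis and soundness, a disjunctive program without input has no answer set iff a derivation of polynomial size connects it with $\bot$. Checking a derivation is in coNP, so this condition is in $\Sigma_2^p$. Having no answer set is $\Pi_2^p$-complete (Eiter and Gottlob 1995). ∎

### A.3 Proofs for Section 4

We use compactness, Beth's definability theorem, and the existence of $\omega$-saturated elementary extensions (Chang and Keisler 1990).

**Proof of Theorem 3.** A realized correspondence is correct throughout $\mathrm{Mod}(\Gamma)$, so its correctness is provable.

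For the converse we extract a certificate, in the manner of Herbrand's theorem. Consider an interpretation of $\sigma\cup\mathbf p\cup\mathbf u'$ that satisfies the premise of (C1) and all instances of $\Gamma$ in that signature. Its relations definable with parameters form a frame in $\mathrm{Mod}(\Gamma)$. The correspondence is correct in this frame, so $T$ has an objection there.

By compactness, there are finitely many tuples of formulas $\delta_1,\dots,\delta_m$ such that, throughout $\mathrm{Mod}(\Gamma)$, the premise of (C1) implies
$$\bigvee_{i=1}^m\exists\mathbf y\ \mathrm{Obj}_\Pi\big(T,\delta_i(T,U',\mathbf y)\big).$$

We eliminate the parameters $\mathbf y$. Call $\mathbf y$ *successful* for $i$ if it witnesses the $i$th disjunct.

- If $\Gamma$ is ordered, let $b_i$ be the value of $\delta_i$ at the lexicographically least successful $\mathbf y$.
- If $\Pi$ is nondisjunctive, let $b_i$ be the intersection of the values of $\delta_i$ over all successful $\mathbf y$. By (P2), the intersection of a nonempty family of refuters of $T$ is a refuter.

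In either case $b_i$ is an operator, and it yields an objection whenever a successful $\mathbf y$ exists. Let $b$ take the value of the first $b_i$ that yields an objection, and $\emptyset$ if there is none. Then (C1) holds. Obtain $a$ symmetrically and apply Theorem 1. ∎

**Proof of Theorem 4.** Let $k(T)$ consist of the head atoms of those rule instances whose bodies hold in $T$. If $T$ is a model, then $k(T)\le T$, and $(k(T),T)\models F$ by (P1). So $k(T)$ refutes $T$ unless $k(T)=T$.

If $k(T)=T$ and $(H,T)\models F$, induction along the acyclic dependency graph gives $H=T$. Thus $k$ is a checker, and stability is a first-order property.

By hypothesis, $\Gamma$ together with stability implicitly defines the non-output predicates from $\sigma\cup\mathbf o$. Beth's theorem gives operators $h,h'$ that recover the stable models of $\Pi,\Pi'$ from their outputs. The correspondence
$$f(T)=h'(T|_{\mathbf o}),\qquad g(T')=h(T'|_{\mathbf o})$$
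is correct and preserves outputs. Apply Corollary 1 to the structures satisfying $\Gamma$. ∎

**Proof of Theorem 5.** (a) We construct a checker that works in all arithmetical structures. Code ground intensional atoms by numbers, so that $T$ and $H$ become subsets of $\mathbb N$.

Distribute disjunctions and move existential quantifiers out of bodies. Each rule becomes finitely many rules
$$\forall\mathbf x\,(K\wedge B_1\wedge\dots\wedge B_m\to A_1\vee\dots\vee A_l).$$
Here the $B_i$ are intensional atoms, and $K$ is a conjunction of negations and non-intensional atomic formulas. By (P1), the value of $K$ at $(H,T)$ does not depend on $H$.

For a model $T$, let $C_T$ contain the ground clause $B_1\wedge\dots\wedge B_m\to A_1\vee\dots\vee A_l$ for each instance whose $K$ holds in $T$. Also include the unit clause $\neg j$ for each $j\notin T$. The sets satisfying $C_T$ are exactly the $H\le T$ with $(H,T)\models F$.

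For $i\in T$, let $\mathcal T_i$ be the tree of finite binary strings that, viewed as partial assignments, falsify no clause of $C_T\cup\{\neg i\}$. Membership in $\mathcal T_i$ is first-order definable, uniformly in the structure, $T$ and $i$. Since every clause is finite, the infinite branches are exactly the refuters omitting $i$.

Call a string *extendible* if it has extensions in $\mathcal T_i$ of every greater length. This condition is first-order. By König's lemma, it holds iff the string lies on an infinite branch.

Take the least $i\in T$ for which the empty string is extendible, and let $k(T)$ be the leftmost infinite branch. Explicitly, $j\in k(T)$ iff the lexicographically least extendible string of length $j+1$ ends in 1. If there is no such $i$, put $k(T)=\emptyset$. This is a checker, so Corollary 1 applies.

(b) A tuple $T$ is stable iff $k(T)$ is not an objection to it. Code a finite $T$ by $\sum_{j\in T}2^j$. Then "$n$ codes a stable model" is first-order.

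The *rank* of a finite stable model is the number of stable models with the same output and a smaller code. It is first-order definable by the usual coding of sequences. Let $f(T)$ be the stable model of $\Pi'$ with the same output and rank as $T$, and let it be $\emptyset$ when this is undefined. Define $g$ symmetrically.

If the programs are essentially equivalent, then for each output they have equally many stable models. The same ranks therefore occur for both. So $(f,g)$ is correct and preserves outputs, and Corollary 1 gives the derivation. None of these operators depends on $\mathcal K$. The converse follows from Proposition 1. ∎

**Proof of Theorem 6.** Work in a frame of $\mathrm{Mod}(\Gamma)$. Induction holds there for all first-order formulas with parameters from the frame. Hence its finite (that is, bounded) relations are exactly those coded by its numbers. A refuter of a bounded tuple is bounded. So "$n$ codes a stable model" is expressed by a first-order formula that quantifies over codes of refuters.

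Define ranks, $f$ and $g$ from this formula, as in the preceding proof. By induction, distinct stable models with the same output have distinct ranks. Also by induction, rank $n$ occurs for an output iff there are at least $n+1$ stable models with that output. Thus $\mathrm{EE}$ implies that $(f,g)$ is correct and preserves outputs. If $\Gamma\vdash\mathrm{EE}$, Theorem 3 supplies the derivation.

Conversely, a derivation gives, in each frame, a first-order definable bijection between codes of stable models that preserves outputs. By induction on $n$, it maps a coded list of $n$ distinct stable models with output $O$ to another such list. The same holds for its inverse. So $\mathrm{EE}$ holds throughout $\mathrm{Mod}(\Gamma)$. ∎

**Proof of Theorem 7.** Consider a derivation of the stated kind from $(F,\mathbf p)$ to $(F',\mathbf p')$, with induced operator $f$. We first construct a first-order condition $\mathit{Good}(T)$, true of all stable models, and an operator $m(T,H)$ in which $H$ occurs only positively. They will satisfy the following: if $\mathit{Good}(T)$, $H\le T$ and $(H,T)\models F$, then

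$$m(T,H)\le f(T),\qquad(m(T,H),f(T))\models F',\qquad m(T,H)=f(T)\Rightarrow H=T.\tag{4}$$

For single steps, (4) follows from the proof of Proposition 1 with these choices.

- For a strong equivalence step, $\mathit{Good}$ is true and $m(T,H)=H$.
- For introducing a definition, $\mathit{Good}$ is true and $m(T,H)=(H,\mathbf G(H,T))$. Replacing each $(\neg K)^*$ by $\neg K$ makes this positive in $H$.
- For eliminating a definition, $\mathit{Good}(T,Q)$ says $Q=\mathbf G(T)$, and $m$ is restriction.

For a composite, take $\mathit{Good}_1(T)\wedge\mathit{Good}_2(f_1(T))$ and $m_2(f_1(T),m_1(T,H))$.

Now let the derivation lead from *Linear* to *Double*. We use a boundedness argument in the style of Barwise and Moschovakis (1978). With $E$ the edge relation and $\circ$ relational composition, put
$$\Phi(X)=X\cup E\cup(X\circ E),\qquad\Psi(X)=X\cup E\cup(X\circ X).$$
Call a structure with relations $X\subseteq T$ *suitable* if $T$ is a model of *Linear* and satisfies $\mathit{Good}$. This is a first-order condition.

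In an $\omega$-saturated suitable structure, let $H=\bigcup_j\Phi^j(X)$. Then $H\subseteq T$ and $(H,T)$ satisfies *Linear*. Moreover,
$$m(T,H)=\bigcup_j m(T,\Phi^j(X)).\tag{5}$$
This follows by induction on formulas in negation normal form that are positive in $H$. Only the universal quantifier needs comment. If a formula has a counterexample at each stage $j$, then monotonicity and saturation give one counterexample for all stages.

By (4), $m(T,H)$ is closed under $\Psi$. By (5), every pair in $\Psi(m(T,X))$ therefore lies in some $m(T,\Phi^j(X))$. Also, if $f(T)\subseteq m(T,X)$, then (4) gives $H=T$, so every pair in $T$ lies in some $\Phi^j(X)$.

It follows that there is a constant $c$ such that every suitable structure satisfies
$$\Psi(m(T,X))\subseteq m(T,\Phi^c(X)),\qquad f(T)\subseteq m(T,X)\Rightarrow\Phi^c(X)=T.\tag{6}$$
Otherwise compactness would give a suitable structure with one pair violating one of these statements for every $c$. An $\omega$-saturated elementary extension would then contradict the preceding paragraph.

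Take a directed path with $2^{j-1}$ edges. Let $T$ be its transitive closure, so that $f(T)=T=\Psi^j(\emptyset)$. Iterating the first part of (6) gives
$$\Psi^j(\emptyset)\subseteq m(T,\Phi^{cj}(\emptyset)).$$
The second part then gives $T=\Phi^{c(j+1)}(\emptyset)$. This relation contains only pairs at distance at most $c(j+1)$. Hence $2^{j-1}\le c(j+1)$ for every $j\ge1$, which is false. ∎

**Proof of Proposition 3.** For the first statement, let $\sigma$ be empty and take
$$\Pi:\ \forall xy\,(x\ne y\to p(x,y)\vee p(y,x)),\qquad\Pi':\ \forall xy\,(x\ne y\wedge\neg p(y,x)\to p(x,y)).$$
In every frame, the stable models of both are the tournaments. Indeed, a tournament has no refuter, and any other model is refuted by deleting a loop or one of two opposite arcs. So the identity correspondence is provably correct.

Suppose that a derivation with logical steps exists, and take its certificate from Theorem 1(a). On the universe $\{0,1\}$, let $T=\{(0,1),(1,0)\}$. Operators commute with the exchange of 0 and 1. Thus $f(T)$ is invariant under this exchange and is not a tournament. The checker of the tight program $\Pi'$ gives an invariant objection to it. By (C1), $T$ has an invariant objection in $\Pi$. But $T$ is a model whose only refuters are $\{(0,1)\}$ and $\{(1,0)\}$, and neither is invariant.

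For the second statement, let $\sigma=\{0,1,+,\cdot,<\}$. Let $\theta(p)$ state Tarski's inductive conditions for $p$ to be the set of codes of true arithmetical sentences. The rule program
$$\forall x\,(\neg\neg p(x)\to p(x))\wedge(\neg\theta\to\bot)$$
has exactly one stable model over $\mathbb N$. So does the empty program without intensional predicates. A derivation between them would induce an operator defining arithmetical truth, contrary to Tarski's theorem. ∎
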